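# Relaxed proximal splitting methods with a necessary and sufficient convergence condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian and other splitting methods are usually analyzed by checking that one matrix is symmetric positive definite and another is positive definite. We determine which part of these conditions relaxation cannot remove. We consider any stationary scheme for linearly constrained separable convex problems that uses fixed linear operations, finite memory and one proximal step per block in each iteration. The scheme is only assumed to solve a family of isotropic quadratic problems. We attach a matrix $H$ to it, and call it *reciprocal* if $H$ is symmetric up to one free scalar per block.

Whatever its stepsizes, a reciprocal scheme converges at the ergodic rate $\mathcal O(1/N)$ on every problem with a KKT pair, once its proximal steps are under-relaxed in a prescribed way. The relaxation factor is a small constant independent of the objective. Conversely, suppose that the constraint does not decouple and that the variables may have any number of columns. Then a non-reciprocal scheme has unbounded iterates on some linear system for each factor in $(0,1]$, and in particular without relaxation. It still converges with suitable diminishing factors. The worst-case error of its uniform average, optimized over small constant factors, has exact order $N^{-2/3}$. We apply the criterion to primal-dual methods, multi-block sweeps and decentralized optimization.

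**Keywords:** convex optimization, augmented Lagrangian method, relaxation, prediction-correction technique, necessary and sufficient condition

**Mathematics Subject Classification (2010):** 65K10, 65Y20, 90C25

## 1 Introduction

This paper concerns the separable convex model

$$\min\ \theta(x):=\sum_{i=1}^p\theta_i(x_i)\qquad\text{s.t.}\quad Ax:=\sum_{i=1}^pA_ix_i=b, \tag{1}$$

where $A_i\in\mathbb R^{m\times n_i}$, $x_i\in\mathbb R^{n_i\times d}$, $b\in\mathbb R^{m\times d}$ and $n=\sum_i n_i$. Each $\theta_i$ is proper, lower semicontinuous and convex, and may include a set constraint. A *KKT pair* $(x^*,g^*)$ satisfies $Ax^*=b$ and $g^*=A^\top\lambda^*\in\partial\theta(x^*)$ for some $\lambda^*$.

The matrix $A$ is fixed. A *problem* is any choice of $d\ge1$, $b$ and $\theta$ that has a KKT pair. Allowing $d$ columns amounts to using the constraint matrix $A\otimes\mathbf I_d$, and it covers the following settings at once.

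- ▷ *Example 1.* The case $d=1$ is the usual multi-block model. For $p=1$ it includes basis pursuit.
- ▷ *Example 2.* For $A=(1,\dots,1)$ we obtain the sharing problem, with constraint $x_1+\dots+x_p=b$ in $\mathbb R^d$.
- ▷ *Example 3.* For $A=\mathbf I-W$ and $b=0$, with $W$ irreducible and doubly stochastic, we obtain consensus optimization over $p$ agents.

Bai, Rao, Han and Sun [2] found that a relaxation step halves their lower bound on the proximal parameter of an augmented Lagrangian method (ALM). They conjectured the same effect for other first-order proximal methods. We study the general question behind this conjecture: which obstacles to convergence can relaxation remove, and which can it not?

### 1.1 Notations and definitions

Variables carry the Frobenius inner product and norm, and matrices act on them from the left. We write $\Delta w^k=w^{k+1}-w^k$, $\|w\|_S^2=\langle w,Sw\rangle$, and $\rho(\cdot)$ for the spectral radius. The proximity operator is

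$$\mathbf{prox}_\theta(y)=\arg\min_x\Big\{\theta(x)+\tfrac12\|x-y\|^2\Big\}.$$

It is nonexpansive, and it is the gradient of a convex function [13].

Let $P_0$ and $P_1=\mathbf I-P_0$ be the orthogonal projectors of $\mathbb R^n$ onto $\ker A$ and $\operatorname{range}A^\top$. Let $\Pi_i$ be the coordinate projector onto block $i$, and let $\mathcal D=\{\sum_i d_i\Pi_i: d_i\in\mathbb R\}$.

We call $A$ *connected* if $P_0\neq0$, $P_1\ne0$, and only multiples of $\mathbf I$ in $\mathcal D$ commute with $P_0$. The last condition says that the constraint does not split into independent constraints on disjoint groups of blocks. Examples 2 and 3 are connected for $p\ge2$.

A *homogeneous linear system* is a problem in which $b=0$ and every $\theta_i$ is the indicator function of a linear subspace.

### 1.2 Related work

In the framework of He and Yuan [10], a method is described by a prediction matrix $Q$ and a correction matrix $M$. Convergence follows from

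$$H=QM^{-1}=H^\top\succ0,\qquad G=Q^\top+Q-M^\top HM\succ0. \tag{2}$$

These conditions are sufficient, and they depend on how the predictor is chosen. For the double-proximal ALM (DP-ALM), an auxiliary parameter was placed in the predictor in [2]. This recovers from (2) the optimal bound $(2+\gamma)/4$ of He, Ma and Yuan [9].

Negative results have mostly treated one method at a time. Chen, He, Ye and Yuan [6] showed that the direct three-block alternating direction method of multipliers (ADMM) can diverge. A small problem-dependent dual stepsize restores convergence under error bounds [11]. Xu and Wang [19, Theorem 3.2] recently proved that no interval $(0,\bar\gamma)$ of dual stepsizes works for all problems. Y. Xu [20] obtained convergent mixtures of Jacobi and Gauss–Seidel updates under a symmetry condition on the mixing weights.

Characterizations are known for classes with minimal memory. Ryu [16] treated two monotone operators, and Nilsson, Åkerman and Giselsson [14] treated two convex functions. Åkerman et al. [1] characterized the averaged frugal methods with minimal lifting. We are not aware of an earlier criterion that covers any number of blocks and any finite memory without assuming a contraction property.

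Our proofs borrow several ideas. We view an algorithm as a linear system in feedback with its oracles, as in [12]. Adding a potential of the nonlinearity to a quadratic Lyapunov function is the classical device associated with Popov's criterion [15]. Rotating trajectories are used as counterexamples in [8, 16]. Diminishing factors that control a cubic error term appear in the cyclic fixed-point method of Chow, Wu and Yin [7].

### 1.3 The proposed algorithm and contributions

A *scheme* has a state $s^k\in\mathbb R^{l\times d}$ and iterates

$$y^k=Cs^k+Lx^k+C_0b,\qquad s^{k+1}=Es^k+Fx^k+F_0b, \tag{3a}$$

$$x_i^k=\mathbf{prox}_{\theta_i}(y_i^k),\qquad i=1,\dots,p. \tag{3b}$$

The real coefficient matrices may depend on $A$, but not on $\theta$, $b$ or $d$. The matrix $L$ is strictly block lower triangular, so the blocks can be computed in turn.

A subproblem with the quadratic term $\frac12\|x_i\|_{R_i}^2$, where $R_i\succ0$, takes the form (3b) in the variable $R_i^{1/2}x_i$. States in $\bigcap_k\ker CE^k$ never affect $x^k$ or $y^k$. We factor them out and assume that this subspace is $\{0\}$.

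For $c\in(0,1)$, the map $y\mapsto cy+v$ is the proximity operator of

$$q_v(x)=\frac{1-c}{2c}\|x\|^2-\frac1c\langle v,x\rangle .$$

**Definition 1.** The scheme is *consistent* if, for some $c\in(0,1)$, it solves (1) with $\theta=q_v$. That is, $x^k$ tends to the minimizer for every $v$, every feasible $b$ and every $s^0$.

Any method that solves all problems is consistent. Given a consistent scheme and such a $c$, we keep (3a) and replace (3b) by the following steps.

> **The relaxed scheme with factor $\eta\in(0,1]$.** For $i=1,\dots,p$:
>
> **Prediction Step:**
> $$\bar x_i^k=cy_i^k+v_i^k,\qquad \hat x_i^k=\mathbf{prox}_{\theta_i}(y_i^k),\qquad \delta_i^k=\hat x_i^k-\bar x_i^k. \tag{4a}$$
>
> **Correction Step:**
> $$x_i^k=\bar x_i^k+\eta\delta_i^k,\qquad v_i^{k+1}=v_i^k+\eta\delta_i^k. \tag{4b}$$

For $k\ge1$ we have $\bar x^k=x^{k-1}+c(y^k-y^{k-1})$. Thus the proximal output is relaxed toward a linear prediction of itself. This needs one extra vector and no extra subproblem. The value $\eta=1$ gives the original scheme.

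The outputs are $\hat x^k$ and $\hat g^k=y^k-\hat x^k\in\partial\theta(\hat x^k)$. We say that the method *converges* on a problem if $(\hat x^k,\hat g^k)$ tends to a KKT pair from every starting point.

A *uniform motion* is a solution of the linear equations (3a), with $b=0$ and $d=1$, that is affine in $k$. Put $g^k=y^k-x^k$, and call $h=\Delta y^k$ its velocity. Proposition 1 shows that a consistent scheme has a unique matrix $H$ such that every uniform motion satisfies

$$P_0g^k+P_1x^k=-Hh. \tag{5}$$

The left side is the KKT residual. We call $H$ the *metric* of the scheme.

**Definition 2.** A consistent scheme is *reciprocal* if

$$H-H^\top=P_0D-DP_0\quad\text{for some }D\in\mathcal D. \tag{6}$$

For consistent schemes, our contributions are the following.

♣ **An exact criterion.** If (6) holds, the relaxed scheme converges on all problems for all small $\eta$. If (6) fails and $A$ is connected, then for each $\eta\in(0,1]$ the iterates are unbounded on some homogeneous linear system (Theorems 1 and 3).

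♣ **Only two rates occur.** Let $A$ be connected, and tune a small constant $\eta$ to the number $N$ of iterations. The worst-case error of the uniform average has exact order $N^{-1}$ under (6), and $N^{-2/3}$ otherwise (Theorems 2 and 4). Every consistent scheme converges with nonincreasing factors that satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^3<\infty$.

♣ **Applications.** After the relaxation (4), the primal-dual hybrid gradient method (PDHG) and multi-block DP-ALM converge with arbitrary positive stepsizes. The weight condition of [20] and the symmetry of the mixing matrix in PG-EXTRA [17] are necessary for convergence on all problems. For the relaxation used in [2], the sharp proximal bound tends to zero with the relaxation factor, so the gain is not limited to a half (Section 5).

### 1.4 Connections with the prediction-correction framework

Write $\dot x=P_0h$ and $\dot g=P_1h$. These are the velocities of $x^k$ and $g^k$. For a second velocity $h'$, relations (5) and (6) read

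$$\begin{aligned}\langle h',Hh\rangle&=-\langle\dot x',g^k\rangle-\langle\dot g',x^k\rangle,\\ \langle h',Hh\rangle-\langle h,Hh'\rangle&=\sum_i d_i\big(\langle\dot x_i',\dot g_i\rangle-\langle\dot x_i,\dot g_i'\rangle\big).\end{aligned} \tag{7}$$

The right sides are unchanged under $(x_i,g_i)\mapsto(R_i^{1/2}x_i,R_i^{-1/2}g_i)$. Reciprocity can therefore be checked in the original variables.

Suppose that a method has a prediction-correction form, with $\tilde g^k\in\partial\theta(\tilde x^k)$ and

$$\begin{pmatrix}\tilde g^k-A^\top\tilde\lambda^k\\ A\tilde x^k-b\end{pmatrix}=-QM^{-1}\begin{pmatrix}\Delta x^k\\ \Delta\lambda^k\end{pmatrix}.$$

By (7), its metric is the bilinear form of $QM^{-1}$ restricted to velocities with $A\dot x=0$. Thus (6) keeps only the symmetry in (2), only on this subspace, and only up to $D$. It does not depend on the choice of predictor.

## 2 Technical preliminaries

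In Sections 2–4 the scheme is consistent and $c$ is fixed. The letter $K$ denotes constants $K\ge1$ that may change from line to line. They depend on $A$, the scheme and $c$, but not on the problem, the starting point, $\eta$ or $k$. Set

$$\Lambda=(1-c)P_0+cP_1\succ0,\qquad J=\frac{P_0}{1-c}-\frac{P_1}{c},$$

so that $\Lambda J=P_0-P_1$ and $c\mathbf I+J^{-1}=P_0$.

### 2.1 A normal form

**Lemma 1.** *Each KKT pair $(x^*,g^*)$ is the output of a fixed point $(s^*,v^*)$ of the relaxed scheme. Translate this point to the origin, and replace $\theta$ by $\theta(x^*+\cdot)-\theta(x^*)-\langle g^*,\cdot\rangle$. Then an invertible linear change of variables $(s,v)\mapsto(w,\varepsilon)$ turns the iteration into the inclusion $\hat g^k\in\partial\theta(\hat x^k)$ together with*

$$\hat x^k=P_0w^k+cu^k+\delta^k,\qquad \hat g^k=P_1w^k+(1-c)u^k-\delta^k, \tag{8}$$

$$\Delta w^k=\eta J\delta^k,\qquad u^k=\bar C\varepsilon^k+B_2\Delta w^k,\qquad \varepsilon^{k+1}=\bar E\varepsilon^k+B_1\Delta w^k. \tag{9}$$

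*The matrices and the change of variables do not depend on the problem or on $\eta$, and $\rho(\bar E)<1$. Centering at another KKT pair $(x^*+x',g^*+g')$ replaces $w$ by $w-x'-g'$ and leaves $\varepsilon$ unchanged.*

**Proof.** By (4), $x^k=cy^k+v^{k+1}$. Since $L$ is nilpotent, (3a) can be solved for $y^k$:

$$y^k=\bar Cs^k+\bar Lv^{k+1}+\bar C_0b,\qquad s^{k+1}=\bar Es^k+\bar Fv^{k+1}+\bar F_0b,$$

where $\bar C=(\mathbf I-cL)^{-1}C$ and $\bar E=E+cF\bar C$. For constant $v$, this is the scheme applied to $q_v$.

Consistency with $v=0$ and $b=0$ gives $\bar C\bar E^k\to0$. Suppose that $\bar Es=zs$ with $|z|\ge1$. Then $Cs=0$ and $Es=zs$, so $s\in\bigcap_k\ker CE^k=\{0\}$. Hence $\rho(\bar E)<1$. Every constant $(v,b)$ with $b$ feasible therefore has a unique steady state, whose output solves the problem with objective $q_v$.

Take $v^*=(1-c)x^*-cg^*$. Then $\nabla q_{v^*}(x^*)=g^*$, so the steady state $s^*$ has $x=x^*$ and $y=x^*+g^*$. Since $\mathbf{prox}_\theta(x^*+g^*)=x^*$, it is a fixed point of the relaxed scheme. Subtracting it leaves the same equations with $b=0$.

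For $b=0$, the steady state is $s=Sv$ with $S=(\mathbf I-\bar E)^{-1}\bar F$. Its output is $x=P_0v/(1-c)$, so $y=(x-v)/c=Jv$. Thus $\bar CS+\bar L=J$. Put

$$w^k=Jv^k,\qquad\varepsilon^k=s^k-Sv^k,\qquad u^k=y^k-w^k .$$

Then (9) holds with $B_1=-\bar ESJ^{-1}$ and $B_2=\bar LJ^{-1}$. The identities (8) follow from $\hat x^k=cy^k+v^k+\delta^k$. The last assertion follows from $J((1-c)x'-cg')=x'+g'$. ■

After this translation, $\mathbf{prox}_\theta(0)=0$, and convexity gives

$$0\le\theta(\hat x^k)\le\langle\hat x^k,\hat g^k\rangle. \tag{10}$$

### 2.2 Basic matrices and properties

Define

$$U(z)=B_2+\bar C(z\mathbf I-\bar E)^{-1}B_1,\qquad Z=\Lambda\bar C(\mathbf I-\bar E)^{-1},$$

$$H=\Lambda-\Lambda U(1),\qquad H_\eta=H+(\eta^{-1}-1)\Lambda .$$

**Proposition 1.** *Every solution of (8)–(9) satisfies*

$$P_0\hat g^k+P_1\hat x^k=\Lambda u^k-\Lambda J\delta^k=-H_\eta\Delta w^k-Z\Delta\varepsilon^k. \tag{11}$$

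*Every $h\in\mathbb R^n$ is the velocity of a uniform motion. Each such motion satisfies $\Delta x^k=P_0h$, $\Delta g^k=P_1h$ and (5).*

**Proof.** The first equality follows from (8). By (9),

$$(\mathbf I-\bar E)\varepsilon^k=B_1\Delta w^k-\Delta\varepsilon^k,$$

so $\Lambda u^k=(\Lambda-H)\Delta w^k-Z\Delta\varepsilon^k$. Also $J\delta^k=\Delta w^k/\eta$. This proves (11).

Uniform motions are the affine solutions of (8)–(9) with $\eta=1$. In such a solution $\Delta w^k$ is constant, so $\varepsilon^k$ is bounded and hence constant. Then $u^k$ and $\delta^k$ are constant, and $\Delta w^k=\Delta y^k=h$. The stated identities follow from (8) and (11). Conversely, $w^k=kh$ and $\varepsilon^k=(\mathbf I-\bar E)^{-1}B_1h$ give a motion with any prescribed velocity $h$. ■

Relaxation thus adds an arbitrarily large positive definite matrix to the metric and leaves its antisymmetric part unchanged.

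## 3 Convergence analysis

Let $\chi=0$ if the scheme is reciprocal, and $\chi=1$ otherwise. This section does not require $A$ to be connected.

### 3.1 Global convergence

**Lemma 2.** *There is $\eta_0\in(0,1]$, independent of the problem, with the following property. For every problem and KKT pair there is a function $\Gamma$, independent of $\eta$, such that*

$$\|\varepsilon\|^2-K\|w\|^2\le\Gamma(w,\varepsilon)\le K\big(\|w\|^2+\|\varepsilon\|^2\big). \tag{12}$$

*For $0<\eta\le\eta_0$, the function $V_\eta=\frac1{2\eta}\|w\|_\Lambda^2+\Gamma$ satisfies*

$$V_\eta(w,\varepsilon)\ge\frac{\|w\|^2}{K\eta}+\|\varepsilon\|^2, \tag{13}$$

*and every step with factor $\eta$ obeys*

$$V_\eta(w^{k+1},\varepsilon^{k+1})+\langle\hat x^k,\hat g^k\rangle+\tfrac14\|\delta^k\|^2+\|\varepsilon^k\|^2\le(1+K\chi\eta^3)\,V_\eta(w^k,\varepsilon^k). \tag{14}$$

**Proof.** Omit the index $k$. Write $\approx$ for equality up to an error of absolute value at most

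$$K\big(\eta\|\delta\|^2+\|\varepsilon\|\|\delta\|+\|\varepsilon\|^2\big).$$

By (9), $\|\Delta w\|\le K\eta\|\delta\|$. Both $\|u\|$ and $\|\varepsilon^{k+1}\|$ are at most $K(\|\varepsilon\|+\eta\|\delta\|)$, and $\|H_\eta\|\le K/\eta$. Hence (8) and (11) give

$$\begin{aligned}\langle\hat x,\hat g\rangle&=\langle w,\Lambda u-\Lambda J\delta\rangle+\langle cu+\delta,(1-c)u-\delta\rangle\\&\approx-\langle w,H_\eta\Delta w\rangle-\langle w,Z\Delta\varepsilon\rangle-\|\delta\|^2\\&\approx-\Delta\Big[\tfrac12\langle w,H_\eta w\rangle+\langle w,Z\varepsilon\rangle\Big]-\|\delta\|^2-\Theta,\end{aligned} \tag{15}$$

where $\Theta=\frac12\langle w,(H-H^\top)\Delta w\rangle$.

Suppose that (6) holds with $D=\sum_id_i\Pi_i$. We show that $\Theta$ is also a difference, up to an admissible error. Let $\psi_i$ satisfy $\nabla\psi_i=\mathbf{prox}_{\theta_i}$ and $\psi_i(0)=0$, and put

$$\Phi(w)=\sum_id_i\psi_i(w_i)-\tfrac12\langle Dw,P_0w\rangle .$$

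Each $\nabla\psi_i$ is nonexpansive and vanishes at $0$. Hence $|\Phi(w)|\le K\|w\|^2$, and

$$\begin{aligned}\Delta\Phi&\approx\langle D\,\mathbf{prox}_\theta(w),\Delta w\rangle-\tfrac12\langle(DP_0+P_0D)w,\Delta w\rangle\\&=\Theta+\big\langle D(\mathbf{prox}_\theta(w)-P_0w),\Delta w\big\rangle .\end{aligned}$$

Since $\hat x=\mathbf{prox}_\theta(w+u)$, relation (8) gives

$$\|\mathbf{prox}_\theta(w)-P_0w\|\le2\|u\|+\|\delta\|.$$

Therefore $\Delta\Phi\approx\Theta$. If $\chi=1$, we put $\Phi=0$ instead.

In both cases, (15) and Young's inequality give a constant $K_1$ such that

$$\begin{aligned}&\Delta\Big[\tfrac12\langle w,H_\eta w\rangle+\langle w,Z\varepsilon\rangle+\Phi(w)\Big]+\langle\hat x,\hat g\rangle\\&\qquad\le-\big(\tfrac34-K_1\eta\big)\|\delta\|^2+K_1\|\varepsilon\|^2+\chi|\Theta|.\end{aligned} \tag{16}$$

Let $\|\varepsilon\|_*^2=\sum_{j\ge0}\|\bar E^j\varepsilon\|^2$. Then $\|\bar E\varepsilon\|_*^2=\|\varepsilon\|_*^2-\|\varepsilon\|^2$, so (9) yields

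$$\Delta\|\varepsilon\|_*^2\le-\tfrac12\|\varepsilon\|^2+K\eta^2\|\delta\|^2. \tag{17}$$

Define

$$\Gamma=\tfrac12\langle w,(H-\Lambda)w\rangle+\langle w,Z\varepsilon\rangle+\Phi(w)+2(K_1+1)\|\varepsilon\|_*^2 .$$

Young's inequality gives (12), and (13) follows for small $\eta_0$. Add $2(K_1+1)$ times (17) to (16). After decreasing $\eta_0$, we obtain

$$\Delta V_\eta+\langle\hat x,\hat g\rangle+\tfrac12\|\delta\|^2+\|\varepsilon\|^2\le\chi|\Theta| .$$

Finally, (13) gives

$$|\Theta|\le K\eta\|w\|\|\delta\|\le\tfrac14\|\delta\|^2+K\eta^3V_\eta,$$

which proves (14). ■

**Theorem 1.** *The relaxed version of a consistent scheme converges on every problem in each of the following cases.*

*(i) The scheme is reciprocal, and $\eta\in(0,\eta_0]$ is constant.*

*(ii) Step $k$ uses a factor $\eta_k\in(0,1]$, where $\eta_k$ is nonincreasing, $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^3<\infty$.*

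**Proof.** In case (i), put $\eta_k=\eta$. In case (ii), discard finitely many steps so that $\eta_k\le\eta_0$. For $\eta'\le\eta\le\eta_0$, inequalities (12) and (13) give

$$\eta'V_{\eta'}=\eta V_\eta-(\eta-\eta')\Gamma\le\big(1+K(\eta-\eta')\big)\eta V_\eta .$$

Let $\mathcal V_k=\eta_kV_{\eta_k}(w^k,\varepsilon^k)$. By (10) and (14),

$$\mathcal V_{k+1}+\eta_k\big(\tfrac14\|\delta^k\|^2+\|\varepsilon^k\|^2\big)\le(1+a_k)\mathcal V_k$$

for some $a_k\ge0$ with $\sum_ka_k<\infty$. Hence $\mathcal V_k$ converges, $w^k$ is bounded, and

$$\sum_k\eta_k\big(\|\delta^k\|^2+\|\varepsilon^k\|^2\big)<\infty .$$

Since $\sum_k\eta_k=\infty$, along some subsequence we have $\delta^k\to0$, $\varepsilon^k\to0$ and $w^k\to w^\infty$. Along it, $(\hat x^k,\hat g^k)\to(P_0w^\infty,P_1w^\infty)$. This limit is a KKT pair because $\partial\theta$ has closed graph.

Now center at this pair. The corresponding sequence $\mathcal V_k$ again converges, and by (12) it tends to zero along the subsequence. Thus $w^k\to0$. Since $\rho(\bar E)<1$, relation (9) gives $\varepsilon^k\to0$ and $u^k\to0$. Therefore $y^k\to0$, and both outputs tend to zero. ■

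### 3.2 Ergodic convergence rate

For a constant factor $\eta$, let

$$x_N=\frac1N\sum_{k=0}^{N-1}\hat x^k,\qquad\varrho=\|s^0-s^*\|+\|v^0-v^*\| .$$

Define the worst-case error

$$\mathcal E_N(\eta)=\sup\left\{\frac{\|P_1(x_N-x^*)\|}{\varrho}+\frac{\theta(x_N)-\theta(x^*)-\langle g^*,x_N-x^*\rangle}{\varrho^2}\right\}.$$

The supremum is over all problems, KKT pairs and starting points with $\varrho>0$. The first numerator is the distance from $x_N$ to $\{Ax=b\}$. The second is the nonnegative Lagrangian gap. Since $g^*=P_1g^*$, these two quantities also control $|\theta(x_N)-\theta(x^*)|$.

**Theorem 2.** *For a consistent scheme, $0<\eta\le\eta_0$ and $N\ge1$,*

$$\mathcal E_N(\eta)\le\frac{K\exp(K\chi\eta^3N)}{\eta N}. \tag{18}$$

**Proof.** Center at the KKT pair. By (12), $V_\eta(w^0,\varepsilon^0)\le K\varrho^2/\eta$. Iterating (14) and using (10), we get

$$V_\eta(w^N,\varepsilon^N)+\sum_{k<N}\theta(\hat x^k)\le\frac{K\varrho^2}{\eta}\exp(K\chi\eta^3N). \tag{19}$$

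Convexity of $\theta$ gives the bound on the gap. Summing (11) gives

$$NP_1x_N=-P_1\big[H_\eta(w^N-w^0)+Z(\varepsilon^N-\varepsilon^0)\big].$$

By (13) and (19), the norm of the right side is at most $K\varrho\,\eta^{-1}\exp(K\chi\eta^3N)$. ■

## 4 Optimality of the convergence condition

Throughout this section, $A$ is connected.

### 4.1 Rotating trajectories

Identify $\mathbb C^{n\times n}$ with $\mathbb R^{n\times2n}$ by separating real and imaginary parts. The real inner product is then the real part of the complex one. A *rotating trajectory* is a nonzero trajectory

$$(w^k,\varepsilon^k)=z^k(w^0,\varepsilon^0),\qquad z\in\mathbb C,$$

of the relaxed scheme on a homogeneous linear system with $d=2n$.

**Lemma 3.** *(a) There are $\eta_1,r_0\in(0,1]$ such that, for all $0<\eta\le\eta_1$ and $0<r\le r_0$, some rotating trajectory satisfies*

$$|z-1|=\eta r,\qquad\operatorname{Re}z-1\ge\eta r\Big(\frac{\chi\eta}{K}-Kr\Big),\qquad\|P_1\hat x^0\|\ge\frac{r\varrho}{K}. \tag{20}$$

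*(b) Let $\chi=1$ and $\eta\in(0,1]$. If $P_0H_\eta P_0\ne0$ and $P_1H_\eta P_1\ne0$, then some rotating trajectory has $|z|>1$ and $\hat x^0\ne0$.*

**Proof.** *Step 1: reduction to $p$ equations.* Write $z=1+\eta\zeta$ with $\zeta=r\mathrm e^{\mathrm i\varphi}$ and $r$ small. Put

$$\widehat H=\eta H_\eta=(1-\eta)\Lambda+\eta H .$$

For any $w\in\mathbb C^{n\times n}$, equations (8)–(9) have the solution

$$w^k=z^kw,\qquad\varepsilon^k=\eta\zeta(z\mathbf I-\bar E)^{-1}B_1w^k,\qquad\hat x^k=Xw^k,\qquad\hat g^k=Gw^k .$$

Here $X=P_0+\zeta X_1$ and $G=P_1+\zeta G_1$, with

$$X_1=J^{-1}+c\eta U(z),\qquad G_1=-J^{-1}+(1-c)\eta U(z).$$

At $r=0$ we have

$$P_1X_1=-P_1\widehat H,\qquad P_0G_1=-P_0\widehat H. \tag{21}$$

Let $Y=ww^*$, where $*$ denotes the conjugate transpose. Suppose that

$$\operatorname{tr}(G^*\Pi_iXY)=0,\qquad i=1,\dots,p. \tag{22}$$

Then $\hat g_i^0$ is orthogonal to $\hat x_i^0$ in the complex inner product. Let $\theta_i$ be the indicator function of the real subspace $\mathbb C\hat x_i^0$. We obtain $z^k\hat g_i^0\in\partial\theta_i(z^k\hat x_i^0)$ for all $k$, so the solution is a rotating trajectory. It therefore suffices to solve (22) with a Hermitian $Y\succ0$ and to take $w=Y^{1/2}$.

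Keep the first $p-1$ equations of (22). Replace the last by the sum of all $p$ equations, divided by $r$. Since $P_1P_0=0$,

$$r^{-1}G^*X=\mathrm e^{\mathrm i\varphi}P_1X_1+\mathrm e^{-\mathrm i\varphi}G_1^*P_0+rG_1^*X_1 .$$

The new system is thus smooth in $(Y,\varphi,r,\eta)$, including at $r=0$ and $\eta=0$. Put $\ell_j(Y)=\operatorname{tr}(P_j\widehat HY)$ for $j=0,1$. By (21), the system at $r=0$ is

$$\operatorname{tr}(P_1\Pi_iP_0Y)=0\quad(i<p),\qquad\mathrm e^{\mathrm i\varphi}\ell_1(Y)+\mathrm e^{-\mathrm i\varphi}\,\overline{\ell_0(Y)}=0. \tag{23}$$

*Step 2: continuation from $r=0$.* Call $Y\succ0$ *admissible* if it satisfies the first $p-1$ equations of (23), and

$$|\ell_0(Y)|=|\ell_1(Y)|=1,\qquad\operatorname{Re}\big(\overline{\ell_0(Y)}\,\ell_0(Y_0)\big)\ne0$$

for some Hermitian $Y_0=P_0Y_0P_0$. The last equation of (23) then has a solution $\varphi\in[-\pi/2,\pi/2]$, and

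$$2\cos\varphi=|1+\mathrm e^{2\mathrm i\varphi}|=\big|\ell_1(Y)-\overline{\ell_0(Y)}\big|. \tag{24}$$

We claim that at this point the derivative of (23) with respect to $(Y,\varphi)$ maps onto $\mathbb C^p$.

If $D\in\mathcal D$ and $P_1DP_0=0$, then $D$ commutes with $P_0$, so $D$ is a multiple of $\mathbf I$. Hence the real matrices $P_1\Pi_iP_0$, $i<p$, are linearly independent. The block $P_0YP_1$ of a Hermitian matrix can be varied freely. Its variations therefore give the first $p-1$ components arbitrary values.

Varying $Y$ in the direction $Y_0$, or varying $\varphi$, leaves those components fixed. These two variations change the last component at the rates

$$\mathrm e^{-\mathrm i\varphi}\,\overline{\ell_0(Y_0)}\qquad\text{and}\qquad-2\mathrm i\,\mathrm e^{-\mathrm i\varphi}\,\overline{\ell_0(Y)} .$$

By admissibility they are independent over $\mathbb R$. This proves the claim.

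By the implicit function theorem, for all small $r>0$ the system has a solution within distance $\mathcal O(r)$ of $(Y,\varphi)$. Its matrix is still positive definite. By a finite covering argument, the range of $r$ and the implied constant are uniform over any compact set of such triples $(\eta,Y,\varphi)$.

*Step 3: admissible matrices.* Let $\Omega$ be a small positive multiple of the component of $H-H^\top$ orthogonal to $\{P_0D-DP_0:D\in\mathcal D\}$. This matrix is real and antisymmetric. Moreover, $\operatorname{tr}(H\Omega)\ne0$ exactly when $\chi=1$, and

$$\operatorname{tr}(P_1\Pi_iP_0\Omega)=\tfrac12\operatorname{tr}\big((\Pi_iP_0-P_0\Pi_i)\Omega\big)=0 .$$

For $j=0,1$, suppose that $Y_j=P_jY_jP_j$ is Hermitian and positive definite on the complex range of $P_j$. Suppose also that $m_j=\ell_j(Y_j)$ is real and nonzero. Put

$$b_j=\eta\operatorname{tr}(P_jH\Omega),\qquad t_j=\frac{\sqrt{1-b_j^2}}{|m_j|},\qquad Y=t_0Y_0+t_1Y_1+\mathrm i\Omega .$$

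For small $\Omega$ we have $Y\succ0$, and the first $p-1$ equations of (23) hold. Since $P_j\Lambda$ is symmetric,

$$\ell_j(Y)=t_jm_j+\mathrm ib_j .$$

Thus $Y$ is admissible, and (24) gives

$$2\cos\varphi\ge|b_0+b_1|=\eta\,|\operatorname{tr}(H\Omega)|. \tag{25}$$

*Step 4: proof of (a).* Take $Y_j=P_j$. At $\eta=0$ we have $m_j=\operatorname{tr}(P_j\Lambda)>0$. Choose $\eta_1$ so that both $m_j$ remain positive on $[0,\eta_1]$. A single $\Omega$ then works on this interval, and the triples $(\eta,Y,\varphi)$ form a compact set. Step 2 and (25) give the first two relations in (20).

For the continued solution, $\|w\|^2=\operatorname{tr}Y$ is bounded above and away from zero, and $\varrho\le K\|w\|$. For small $r_0$ we also have

$$\|P_1\widehat Hw\|\,\|w\|\ge|\ell_1(Y)|\ge\tfrac12 .$$

By (21), $P_1\hat x^0=-\zeta P_1\widehat Hw+\mathcal O(r^2)$. The third relation follows after decreasing $r_0$.

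*Step 5: proof of (b).* Positive definite matrices span all matrices over $\mathbb C$. By hypothesis we can therefore choose $Y_j$ as in Step 3 with $|m_j|=1$, except that $m_j$ may be non-real.

If both $m_j$ are real, Step 3 gives an admissible $Y$ with $\cos\varphi>0$.

Otherwise, take $Y=Y_0+Y_1$, which is admissible. Replacing $Y_j$ by its entrywise conjugate replaces $m_j$ by $\overline{m_j}$. Since one of the $m_j$ is not real, we can arrange that $m_1\ne\overline{m_0}$. Then (24) again gives $\cos\varphi>0$.

For small $r$, Step 2 now yields $|z|\ge1+\eta r\cos\varphi>1$. Also $\hat x^0=(P_0+\mathcal O(r))Y^{1/2}\ne0$. ■

### 4.2 The necessary and sufficient condition

**Theorem 3.** *Let $A$ be connected and let the scheme be consistent. The following are equivalent.*

*(i) The scheme is reciprocal.*

*(ii) For every sufficiently small constant $\eta>0$, the relaxed scheme converges on all problems.*

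*(iii) For some $\eta\in(0,1]$, the sequence $y^k$ is bounded for every homogeneous linear system and every starting point.*

*In particular, a scheme (3) that converges on all problems is reciprocal.*

**Proof.** Theorem 1 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate.

Suppose that (i) fails, and fix $\eta\in(0,1]$. If both matrices $P_jH_\eta P_j$ are nonzero, Lemma 3(b) gives a trajectory with $\|y^k\|\ge\|\hat x^k\|\to\infty$.

If $P_0H_\eta P_0=0$, take $0\ne h\in\ker A$ and the solution

$$w^k=w^0+kh,\qquad\varepsilon^k=(\mathbf I-\bar E)^{-1}B_1h$$

of (8)–(9). By (11), $P_0\hat g^k=0$. By (8), $P_1\hat g^k$ equals $P_1w^0$ plus a constant that does not depend on $w^0$. We can therefore choose $w^0$ so that $\hat g^k=0$ for all $k$. This is a trajectory for $\theta=0$, and $\Delta y^k=h$.

If $P_1H_\eta P_1=0$, the same argument with $0\ne h\in\operatorname{range}A^\top$ gives $\hat x^k=0$ and $\Delta y^k=h$. This is a trajectory for the indicator function of $\{0\}$.

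In each case (iii) fails. The last assertion follows by taking $\eta=1$. ■

**Remark 1.** Replace the $\partial\theta_i$ by arbitrary maximal monotone operators, and the proximity operators by their resolvents. Then convergence on all solvable inclusions, for all small $\eta$ or for some $\eta\in(0,1]$, is equivalent to $H=H^\top$.

For sufficiency, the proof of Theorem 1 with $D=0$ uses no potential. For necessity, we need only the real parts of (22). They make the complex line through $(\hat x_i^0,\hat g_i^0)$ a monotone relation, which has a maximal monotone extension. We may therefore replace the first $p-1$ equations by their real parts and take $\Omega$ proportional to $H-H^\top$. The freedom to choose $D$ in (6) is thus exactly what convexity adds to monotonicity.

### 4.3 Exact ergodic rates

Decrease $\eta_0$, if necessary, so that $\eta_0\le\eta_1$.

**Theorem 4.** *Let $A$ be connected, let the scheme be consistent, and let $0<\eta\le\eta_0$. If $\eta N\le1$, then $\mathcal E_N(\eta)\ge1/K$. If $\eta N\ge1$, then*

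$$\frac{\exp(\chi\eta^3N/K)}{K\eta N}\le\mathcal E_N(\eta)\le\frac{K\exp(K\chi\eta^3N)}{\eta N}. \tag{26}$$

*Consequently, up to constant factors independent of $N$,*

$$\inf_{0<\eta\le\eta_0}\mathcal E_N(\eta)\asymp\begin{cases}N^{-1},&\text{if the scheme is reciprocal},\\ N^{-2/3},&\text{otherwise}.\end{cases}$$

**Proof.** The upper bound is Theorem 2. Each trajectory from Lemma 3(a) gives

$$\mathcal E_N(\eta)\ge\frac rK\,\Big|\frac1N\sum_{k<N}z^k\Big|=\frac{|z^N-1|}{K\eta N}. \tag{27}$$

First take $r=\min\{r_0,1/(2\eta N)\}$. Then $|z^k-1|\le\sqrt{\mathrm e}-1<2/3$ for $k\le N$. The average in (27) has modulus at least $1/3$, so

$$\mathcal E_N(\eta)\ge K^{-1}\min\{1,1/(\eta N)\}. \tag{28}$$

This proves the lower bounds when $\eta N\le1$ or $\chi=0$.

If $\chi=1$, take $r$ to be a sufficiently small fixed multiple of $\eta$. Then (20) gives $|z|\ge\exp(\eta^3/K)$. By (27),

$$\mathcal E_N(\eta)\ge\frac{\exp(\eta^3N/K)-1}{K\eta N}.$$

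Combining this with (28) proves (26).

For $\chi=0$, the order $N^{-1}$ is attained at $\eta=\eta_0$. For $\chi=1$, the order $N^{-2/3}$ is attained at $\eta=\eta_0N^{-1/3}$. With $t=\eta^3N$, the lower bound in (26) equals

$$K^{-1}N^{-2/3}\,t^{-1/3}\exp(t/K),$$

and $t^{-1/3}\exp(t/K)$ has a positive minimum over $t>0$. ■

## 5 More discussions on particular methods

### 5.1 Two-block methods

Suppose that $n_i=1$ for all $i$ and that $A$ is connected, as in Examples 2 and 3. The antisymmetric $p\times p$ matrices form a space of dimension $p(p-1)/2$. The matrices $P_0D-DP_0$ form a subspace of dimension $p-1$. Hence (6) consists of

$$(p-1)(p-2)/2$$

independent linear equations. In this setting every consistent two-block scheme is reciprocal, whatever its memory, and the first obstruction appears at three blocks.

For a general matrix $A_1$ and the constraint $A_1x_1-x_2=0$, PDHG [5] reads

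$$\begin{aligned}x_1^{k+1}&=\mathbf{prox}_{t\theta_1}(x_1^k-tA_1^\top\mu^k),\\ \mu^{k+1}&=\mathbf{prox}_{\sigma\theta_2^*}\big(\mu^k+\sigma A_1(x_1^{k+1}+\vartheta\Delta x_1^k)\big),\end{aligned}$$

where $\theta_2^*$ is the convex conjugate. By Moreau's identity this is a scheme (3) with $R_1=\mathbf I/t$ and $R_2=\sigma\mathbf I$. A nonzero $b$ is handled by a shift. Without relaxation, convergence requires restrictions on $\vartheta$ and on $t\sigma\|A_1\|^2$; see [4, 18].

**Corollary 1.** *For all $t,\sigma>0$ and $\vartheta\in\mathbb R$, PDHG is consistent for small $c$ and is reciprocal. Its relaxed version (4) therefore converges on all problems for small $\eta$.*

**Proof.** Put $\kappa=c(1-c)$, and let $a$ be a positive eigenvalue of $t\sigma A_1^\top A_1$. On the quadratic problems, the associated characteristic polynomial is

$$z^2-\big(1-\kappa a(1+\vartheta)\big)z+\kappa(1-a\vartheta).$$

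Its roots are $\mathcal O(\kappa)$ and $1-\kappa(1+a)+\mathcal O(\kappa^2)$. The remaining eigenvalues are $c$ and $1-c$. For small $c$ the iteration is thus stable, and its fixed point satisfies the KKT conditions.

On a uniform motion, (7) gives

$$\langle h',Hh\rangle=\langle\dot x_1',\dot x_1/t-A_1^\top\dot\mu\rangle+\langle\dot\mu',\dot\mu/\sigma-\vartheta A_1\dot x_1\rangle .$$

Since $\dot x_2=A_1\dot x_1$ and $\dot g_2=\dot\mu$, the second line of (7) holds with $d_1=0$ and $d_2=\vartheta-1$. ■

### 5.2 Multi-block augmented Lagrangian sweeps

Fix $\beta,\gamma,\nu>0$, matrices $R_i\succ0$, and real weights $\omega_{ij}$ for $j<i$. Consider

$$\left\{\begin{aligned}\lambda_{[i]}^k&=\lambda^k-\beta\Big(Ax^k-b+\sum_{j<i}\omega_{ij}A_j(\tilde x_j^k-x_j^k)\Big),\\ \tilde x_i^k&=\arg\min_{x_i}\Big\{\theta_i(x_i)-\langle\lambda_{[i]}^k,A_ix_i\rangle+\tfrac12\|x_i-x_i^k\|_{R_i}^2\Big\},\\ x^{k+1}&=x^k+\nu(\tilde x^k-x^k),\qquad\lambda^{k+1}=\lambda^k-\nu\gamma\beta(A\tilde x^k-b).\end{aligned}\right. \tag{29}$$

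Here $\nu$ is the ordinary relaxation factor used in [2].

- With $\omega_{ij}=0$ and $R_i=\tau r_i\mathbf I$, this is the relaxed multi-block DP-ALM, whose multiplier is $\lambda^k-\beta(Ax^k-b)$.
- With $\omega_{ij}=\nu=1$ and $R_i=\beta A_i^\top A_i\succ0$, it is direct ADMM.

Let $R=\operatorname{diag}(R_i)$. Let $T$ be strictly block lower triangular with blocks $\omega_{ij}A_i^\top A_j$.

**Corollary 2.** *For $\nu=1$, the scheme (29) is consistent for all small $c$. It is reciprocal if and only if $P_0TP_0$ is symmetric. This holds for every $A$ if and only if*

$$\omega_{ij}=\alpha_j-\alpha_i\quad(j<i)\qquad\text{for some }\alpha\in\mathbb R^p. \tag{30}$$

*If (30) fails, then for $A=(1,\dots,1)$ no choice of $R,\beta,\gamma,\nu$ makes (29) converge on all problems.*

**Proof.** For consistency, normalize $R=\mathbf I$ and use the state $(x,A^\top\lambda)\in\mathbb R^n\times\operatorname{range}A^\top$. On the quadratic problems, the iteration matrix is

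$$\operatorname{diag}(0,\mathbf I)+cM_1+\mathcal O(c^2),$$

and the lower right block of $M_1$ is $-\gamma\beta A^\top A$. Its eigenvalues either tend to zero or equal $1-c\gamma\beta a+o(c)$, where $a$ is a positive eigenvalue of $A^\top A$. The iteration is therefore stable for small $c$, and its fixed point satisfies the KKT conditions.

For any $\nu>0$, uniform motions are given by

$$x^k=x^0+k\dot x,\quad\tilde x^k=x^k+\dot x/\nu,\quad\lambda^k=k\dot\lambda,\qquad A\dot x=0,\quad\dot\lambda=-\nu\gamma\beta Ax^0 .$$

They realize all velocities, and $g^k=A^\top(\lambda^k-\beta Ax^0)-(R+\beta T)\dot x/\nu$. Whenever the scheme is consistent, (7) gives

$$\nu\langle h',Hh\rangle=\langle\dot x',(R+\beta T)\dot x\rangle+\langle\dot\lambda',\dot\lambda\rangle/(\gamma\beta).$$

Taking $\dot g=\dot g'=0$ in (7) shows that $T$ must be symmetric on $\ker A$. Conversely, if it is, then $D=0$ works.

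Under (30), for all $i$ and $j$ the $(i,j)$ block of $T$ is

$$(\alpha_j-\alpha_{\max\{i,j\}})A_i^\top A_j. \tag{31}$$

The first term has zero bilinear form on $\ker A$, and the second is symmetric.

Conversely, take $A=(1,\dots,1)$ and test symmetry on the vectors $e_i-e_1$ and $e_j-e_1$. This gives $\omega_{ij}=\omega_{i1}-\omega_{j1}$ for $1<j<i$, which is (30).

The last assertion follows from Theorem 3, since a scheme that converges on all problems is consistent. ■

Condition (30) is the symmetry condition used as a sufficient condition in [20]. For weights in $\{0,1\}$, it permits only the Jacobi update and two consecutive groups of parallel updates, the pattern used in [3].

The full Gauss–Seidel sweep with $p\ge3$ violates (30), so no constant parameters make it converge on all problems. Its relaxed version (4) nevertheless converges on all problems with $\eta_k=(k+1)^{-a}$ for $1/3<a\le1$, by Theorem 1(ii).

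### 5.3 The ordinary relaxation of DP-ALM

The auxiliary parameter of [2] corresponds to a constant vector $\alpha$ in (30). The next result extends the contraction arguments of [2, 20].

**Proposition 2.** *Assume (30), $0<\nu<2$ and $0<\gamma\nu<2$. Put*

$$\kappa=(2-\nu)(2-\gamma\nu),\qquad S=R-\beta\big[\alpha_{\max\{i,j\}}A_i^\top A_j\big]_{i,j},$$

$$B=\big((1-\alpha_1)A_1,\dots,(1-\alpha_p)A_p\big).$$

*If $\kappa S\succ\beta B^\top B$, then (29) converges on all problems. For $p=1$ and $R=\tau r\mathbf I$, it suffices that*

$$\tau r>(1-\kappa/4)\,\beta\rho(A^\top A), \tag{32}$$

*and the coefficient $1-\kappa/4$ cannot be reduced.*

**Proof.** Let $\xi=\tilde x^k-x^k$ and $f=A\tilde x^k-b$. By (31),

$$A^\top(\lambda^k-\beta f+\beta B\xi)-S\xi\in\partial\theta(\tilde x^k).$$

For a saddle point $(x^*,\lambda^*)$, let

$$V_k=\|x^k-x^*\|_S^2+\|\lambda^k-\lambda^*\|^2/(\gamma\beta).$$

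Monotonicity of $\partial\theta$ and expansion of the squares give

$$(V_k-V_{k+1})/\nu\ge(2-\nu)\|\xi\|_S^2+(2-\gamma\nu)\beta\|f\|^2-2\beta\langle f,B\xi\rangle .$$

By hypothesis $S\succ0$, and the right side is positive definite in $(\xi,f)$. Hence the iterates are bounded and $\xi,f\to0$. Every cluster point is therefore a saddle point. Centering $V_k$ at one of them proves convergence.

For $p=1$, the choice $\alpha_1=1-\kappa/2$ gives (32).

For sharpness, take $A=1$, $b=0$ and $\theta=0$. The iteration matrix $\mathcal M$ satisfies

$$\det(\mathbf I+\mathcal M)=4-\frac{\beta(4-\kappa)}{\tau r}.$$

When (32) fails this number is nonpositive, so $\mathcal M$ has an eigenvalue at most $-1$. ■

At $\nu=1$ the coefficient in (32) is $(2+\gamma)/4$, and it tends to zero as $\nu\to0$. The limit $1/4$ in [2] results from the choice $\alpha=0$, whereas the best $\alpha$ is negative for small $\nu$.

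### 5.4 Decentralized optimization

In Example 3, let $p\ge2$ and allow $W$ to be nonsymmetric. Consider

$$x^{k+1}=\mathbf{prox}_\theta\big(x^k-(Ax^k-b)-q^k\big),\qquad q^{k+1}=q^k+\tfrac12(Ax^k-b), \tag{33}$$

with $\mathbf 1^\top q^0=0$. For $b=0$, this is PG-EXTRA [17] without a smooth term, with the stepsize absorbed into $\theta$.

**Corollary 3.** *The scheme (33) is consistent, and it is reciprocal if and only if $W=W^\top$. For every nonsymmetric irreducible doubly stochastic $W$, it has a geometrically growing trajectory on a homogeneous linear system.*

**Proof.** On the quadratic problems, the eigenvalues of the iteration are $c$ and the roots of

$$(z-c\mu)(z-1)+c(1-\mu)/2=0,$$

where $\mu\ne1$ ranges over the eigenvalues of $W$. The roots are $\mathcal O(c)$ and $1-c(1-\mu)/2+\mathcal O(c^2)$. Since $\operatorname{Re}\mu<1$, the iteration is stable for small $c$. Its fixed point satisfies the KKT conditions.

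Take the uniform motion $x^k=x^0+k\dot x$, $q^k=\frac k2Ax^0$, with $A\dot x=0$. Then $P_0g^k=-\dot x$ and $\dot g=-\frac12Ax^0$. Hence

$$H=P_0+2A^\dagger,$$

where $A^\dagger=P_1A^\dagger P_1$ is the pseudoinverse. Because $P_1(P_0D-DP_0)P_1=0$, condition (6) holds exactly when $A$ is symmetric. Both matrices $P_jHP_j$ are nonzero, so Lemma 3(b) with $\eta=1$ gives the last assertion. ■

Indicator functions are unchanged by scaling, so the same example works for every stepsize. The usual initialization $q^0=0$ can be arranged by adding a linear term to each $\theta_i$.

## 6 Concluding remarks

For consistent stationary schemes with one proximal step per block and a connected constraint, the linear condition (6) decides whether the relaxation (4) gives convergence on all convex problems. It also decides whether the best ergodic rate over small constant factors is $N^{-1}$ or $N^{-2/3}$. Relaxation can replace the positivity requirements in the prediction-correction conditions, but it cannot replace the symmetry expressed by (6).

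Several limits should be noted. The constants $\eta_0$ and $K$ depend on $A$ and on the scheme. They have not been optimized, and we claim no practical speedup. The negative results allow the number of columns $d$ to vary, and the lower bounds on the rate concern uniform averages with constant factors. We have not treated explicit gradient steps or several calls to the same proximity operator in one iteration.
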